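# AN EXPONENTIAL LOWER BOUND FOR A CONJUGATE GRADIENT ALGORITHM WITH LIMITED MEMORY BFGS SCALING MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper studies the worst case of the algorithm CG–LBFGS–2 of Pytlak and Tarnawski. This algorithm builds a scaling matrix from $m$ BFGS pairs and keeps it for a cycle of $n_r$ conjugate gradient iterations. Let $n_r\ge m\ge m_0$ and $\kappa\ge C_0^{n_r/m}$. For any prescribed number of cycles we construct a smooth strongly convex function of eleven variables, with condition number at most $\kappa$, on which each of these cycles after the first removes at most the fraction $\kappa^{-cm}$ of the error. All line searches are exact. The positive constants $c,m_0,C_0$ are absolute, though far from the practical range. An upper bound matches this result up to the constant in the exponent. Thus the preconditioned algorithm can be slower than steepest descent by a factor exponential in the memory.

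**Key words:** *preconditioned conjugate gradient, limited memory BFGS, worst-case complexity, lower bounds*

**Mathematics Subject Classification:** *90C25, 90C53, 90C60, 65K05*

## 1 Introduction

We ask how many iterations a preconditioned conjugate gradient algorithm may need for the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is smooth and strongly convex, with condition number at most $\kappa$.

The algorithm belongs to the family of shortest residual methods, which goes back to Lemaréchal [6] and Wolfe [12]. The Polak–Ribière member of the family was proposed in [9] and analyzed further in [3]. In [10] Pytlak and Tarnawski apply it in the variables $\hat x=Dx$. With $g_k=\nabla f(x_k)$, $\hat g_k=D^{-T}g_k$ and $\hat d_k=Dd_k$, their direction is

$$\hat d_k=-\mathbf{Nr}\{\hat g_k,-\hat\beta_k\hat d_{k-1}\},\qquad \hat\beta_k=\frac{\hat g_k^T\hat g_k}{|(\hat g_k-\hat g_{k-1})^T\hat g_k|},\tag{1.2}$$

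where $\mathbf{Nr}\{a,b\}$ is the shortest vector of the segment $[a,b]$.

Two ways of choosing $D$ are given in [10]. CG–LBFGS–1 follows Buckley and LeNir [1] and starts each cycle from a scalar matrix. CG–LBFGS–2 computes a limited memory BFGS matrix from the last $m$ steps and uses it for the next $n_r$ steps. Theorem 6 of [10] establishes convergence of both algorithms for strongly convex functions. It rests on trace and determinant estimates of the kind used by Liu and Nocedal [7], which deteriorate exponentially with $m$ and $n$. Zhao, Haskell and Tan [13, Lemma 4] removed the dependence on $n$. Their bound for the condition number of the matrix is about $(m+1)\kappa^{m+1}$.

One may suspect that the remaining exponential is a defect of the analysis. The pairs are generated by the algorithm itself, and an ill-conditioned matrix need not produce poor directions. The negative results known to us do not settle this question. The examples of Powell [8], Dai [2] and Diao [4] are nonconvex. Knyazev and Lashuk [5] slow conjugate gradients down to the rate of preconditioned steepest descent, but they choose the preconditioners freely.

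We show that the exponential is real. For $n\ge11$, $n_r\ge m\ge m_0$, $\kappa\ge C_0^{n_r/m}$ and $0<\delta\le\kappa^{-2m}$, CG–LBFGS–2 with exact directional minimization can need more than

$$\tfrac14\,n_r\,\kappa^{cm}\ln(1/\delta)\tag{1.3}$$

iterations to reduce the error in $f$ by the factor $\delta$. By comparison, steepest descent needs $O(\kappa\ln(1/\delta))$ iterations and CG–LBFGS–1 needs $O(n_r\kappa\ln(1/\delta))$. Hence Theorem 6 of [10] cannot be supplemented by a complexity bound for CG–LBFGS–2 which is polynomial in $\kappa,m,n_r,n$ and $\ln(1/\delta)$.

The main difficulty is to make a bad scaling matrix reproduce itself. A matrix with a few very large eigenvalues confines the steps to their eigenspace, and updates along these steps tend to remove those eigenvalues. We use four-step *rounds* (Section 4) to create one much larger eigenvalue. A three-step *transfer* (Section 5) then cancels it almost completely, leaving a prescribed remainder in a new direction. Five repetitions move the whole bad eigenspace to a new position. As in [8] and [2], the iterates are designed first and the function afterwards. For the last stage we use the interpolation theorem of Taylor, Hendrickx and Glineur [11].

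We write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $f^*=\min f$. The Euclidean and spectral norms are denoted by $|\cdot|$. The complement $U^\perp$ and the projector $P_U$ are always Euclidean. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are reserved for the scaled product introduced in Section 2.

## 2 General Algorithm

**Assumption 1** *The function $f$ is $C^2$ and $M_lI\preceq\nabla^2f(x)\preceq M_uI$ for all $x$, where $M_l>0$ and $M_u/M_l\le\kappa$.*

We describe the scaling by $H=(D^TD)^{-1}$. The inverse BFGS update is

$$K\leftarrow\Pi_kK\Pi_k^T+c_kc_k^T,\qquad \Pi_k=I-\frac{s_ky_k^T}{s_k^Ty_k},\qquad c_k=\frac{s_k}{\sqrt{s_k^Ty_k}}.\tag{2.1}$$

It increases $K^{-1}$ by at most $y_ky_k^T/s_k^Ty_k$, and $|\Pi_k|\le|s_k||y_k|/s_k^Ty_k$.

Put $k_0=0$ and $k_j=jn_r+1$ for $j\ge1$. Cycle $j$ consists of the iterations $k_j\le k<k_{j+1}$.

**CG–LBFGS–2 Algorithm** [10]

Parameters: $0<\mu<\eta<1$, $m\le n_r$. Data: $x_0$.

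1. Set $k=0$ and $H=I$.
2. If $k$ begins a cycle, take $d_k=-Hg_k$. Otherwise use (1.2). Stop if $d_k=0$.
3. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies
$$f(x_{k+1})-f(x_k)\le-\mu\alpha_k|\hat d_k|^2,\qquad g_{k+1}^Td_k\ge-\eta|\hat d_k|^2.\tag{2.2}$$
4. If $k$ ends a cycle, put $\gamma=y_k^Ty_k/s_k^Ty_k$. Apply (2.1) with the last $m$ pairs to $K=\gamma^{-1}I$, and let $H$ be the result.
5. Increase $k$ by one and return to Step 2.

The restart in Step 2 is the intended meaning of the instruction $\hat\beta_{k+1}=0$ in [10]; taken literally, that value would make (1.2) vanish. Our $\gamma$ is the one in [10, (4.17)]. The lower bound also holds for the variant $y_k^Ty_k/s_k^Ts_k$ printed in [10, (4.8)].

The following upper bound combines the matrix estimates of [13] with a standard argument.

**Theorem 1** *Under Assumption 1, each cycle multiplies $f-f^*$ by at most*
$$1-\frac{2\mu(1-\eta)}{(m+1)^2\kappa^{m+2}}.$$

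*Proof.* We have $|y_k|^2\le M_us_k^Ty_k$ and $M_l|s_k|^2\le s_k^Ty_k$. Hence $\gamma\in[M_l,M_u]$ and $|\Pi_k|^2\le\kappa$, which gives
$$|H|\le(m+1)\kappa^m/M_l,\qquad |H^{-1}|\le(m+1)M_u.$$
At the first step of a cycle, the second condition in (2.2) implies $\alpha_k\ge(1-\eta)/(M_u|H|)$. By the first condition, $f$ decreases by at least
$$\frac{\mu(1-\eta)|g_k|^2}{M_u|H||H^{-1}|}.$$
Now use $|g_k|^2\ge2M_l(f(x_k)-f^*)$. The remaining steps do not increase $f$. □

If a cycle starts from a scalar matrix, as in CG–LBFGS–1, the same argument gives the factor $1-2\mu(1-\eta)/\kappa$.

From now on directional minimization is exact. Within a cycle, fix a positive multiple $G$ of $H$ and put $\langle a,b\rangle=a^TGb$ and $\|a\|^2=\langle a,a\rangle$.

For nonzero $a,b$ with $a^Tb=0$, the vector $z=\mathbf{Nr}\{a,b\}$ satisfies $z/|z|^2=a/|a|^2+b/|b|^2$. Therefore $g_k^Td_k=-|\hat d_k|^2$, and $d_k$ is a positive multiple of $-Gp_k$, where

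$$p_k=\frac{g_k}{\|g_k\|^2}+|t_k|\,p_{k-1},\qquad t_k=1-\frac{\langle g_k,g_{k-1}\rangle}{\|g_k\|^2}.\tag{2.3}$$

At the beginning of a cycle we set $t_k=0$. Step $k$ is exact when

$$\langle g_{k+1},p_k\rangle=0.\tag{2.4}$$

Along exact steps, $\langle g_k,p_k\rangle=1$ and $\langle y_k,p_k\rangle=-1$.

We shall prescribe gradients satisfying (2.4), together with steps $s_k=G\sigma_k$, where $\sigma_k$ is a negative multiple of $p_k$. Note that $s_k^Ty_l=\langle\sigma_k,y_l\rangle$. We call $g_k$ a *restart* if $t_k=0$. Restarts inside a cycle correspond to $\hat\beta_k=\infty$. We allow them during the construction and remove them by a perturbation in Section 6.

## 3 Interpolation

For a sequence of pairs $(s_k,y_k)$ and an interval $\mathcal I$ of indices, define the size
$$\Sigma(\mathcal I)=\sum_{k\in\mathcal I}(|s_k|+|y_k|).$$
With all indices in $\mathcal I$, put
$$\Delta^+(\mathcal I)=\tfrac12\sum_ks_k^Ty_k+\sum_{k<l}s_k^Ty_l,\qquad \Delta^-(\mathcal I)=\tfrac12\sum_ks_k^Ty_k+\sum_{k>l}s_k^Ty_l.$$
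A sequence of nonzero pairs is *$b$-regular* if $\Delta^\pm(\mathcal I)\ge\Sigma(\mathcal I)^2/b$ for all $\mathcal I$. In that case $|\Pi_k|$, $|c_k|^2$ and $|y_k|^2/s_k^Ty_k$ are at most $b$.

For $\mathcal I'\subset\mathcal I$, the Cauchy–Schwarz inequality gives

$$|\Delta^\pm(\mathcal I)-\Delta^\pm(\mathcal I')|\le\bigl(\Sigma(\mathcal I)-\Sigma(\mathcal I')\bigr)\Sigma(\mathcal I).\tag{3.1}$$

Function values will be assigned by the rule

$$f_{k+1}-f_k=\tfrac12(g_k+g_{k+1})^Ts_k.\tag{3.2}$$

Write $\Delta_{kl}=f_l-f_k-g_k^T(x_l-x_k)$. For $\mathcal I=\{k,\dots,l-1\}$, summing (3.2) gives $\Delta_{kl}=\Delta^-(\mathcal I)$ and $\Delta_{lk}=\Delta^+(\mathcal I)$.

**Lemma 2** *Let $b\ge1$. Suppose that finitely many triples $(x_k,g_k,f_k)$, with distinct $x_k$, satisfy*

$$\Delta_{kl}\ge\bigl(|x_k-x_l|^2+|g_k-g_l|^2\bigr)/b\qquad\text{for all }k,l.\tag{3.3}$$

*Then some $f\in C^\infty$ has $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and $b^{-1}I\preceq\nabla^2f\preceq4bI$.*

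*Proof.* By [11, Corollary 1], finite data are interpolated by a convex function with $L$-Lipschitz gradient if and only if $\Delta_{kl}\ge|g_k-g_l|^2/(2L)$ for all $k,l$.

Subtract the function $|x|^2/(2b)$ from our data. By (3.3), the new data satisfy this criterion with $L=3b$, strictly for $k\ne l$. Replace each point by the vertices of a small simplex around it, with values and gradients taken from its tangent affine function. The criterion still holds.

The resulting convex interpolant coincides with that affine function on each simplex. Convolve it with a symmetric mollifier of sufficiently small support, and add $|x|^2/(2b)$. □

## 4 Amplification by BFGS Updates

In Sections 4 and 5 the space is $\mathbb R^{11}$, and the parameters satisfy the following assumption.

**Assumption 2** *$n_r\ge m\ge m_0$ and $\kappa\ge C_0^{n_r/m}$, where $m_0$ and $C_0$ are sufficiently large absolute constants.*

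Put
$$T=\kappa^{1/40},\qquad R=T^4,\qquad \rho=1/100,\qquad J=\lfloor m/20\rfloor-1,$$
$$\Lambda=T^{m/200},\qquad \chi=\Lambda^{-1/60},\qquad \epsilon=\chi^{1/10}.$$

Constants in $O(\cdot)$ are absolute. The notations $X\lesssim Y$ and $X=\tilde O(Y)$ mean that $|X|\le T^CC^{n_r}Y$ for an absolute $C$. Only finitely many such $C$ occur, and they do not depend on $m_0$ or $C_0$. Since
$$C^{n_r}\le\kappa^{m\ln C/\ln C_0},\qquad 1/\epsilon=\kappa^{m/4800000},$$
we can fix $m_0$ and $C_0$ so that **every hidden factor is at most $1/\epsilon$** and $T$ exceeds every absolute constant that we need.

A *state* $(H,U,g)$ consists of a positive definite matrix, a five-dimensional subspace and a nonzero vector, of one of two types:

- **Type I:** $H=I$ and $|P_{U^\perp}g|=\chi^{25}|g|$. We take $G=I$.
- **Type II:** $|H-\Lambda P_U|\le1/\epsilon$, $|H^{-1}|\le1/\epsilon$ and $\epsilon/2\le|P_Ug|/|g|\le2\epsilon$. We take $G=H/\Lambda$.

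Fix a state. Unless stated otherwise, orthogonality, unit length and distance in Sections 4 and 5 refer to $\langle\cdot,\cdot\rangle$. For type II we have $|G-P_U|\le\epsilon^{599}$. For both types,

$$|Ga|\le2\|a\|\le4|a|,\qquad |a|\le\Lambda\|a\|,\qquad \|G^{-1}a\|\le\Lambda|a|.\tag{4.1}$$

For $a\in U$ we also have $|Ga-a|\le\chi|a|$, so $|a|=(1+O(\chi))\|a\|$.

Let $\mathcal A=g+U$, and let $h$ be the point of $\mathcal A$ orthogonal to $U$. With $\mathcal E=U+\mathbb Rh$,
$$\mathcal A=\{a\in\mathcal E:\langle a,h\rangle=\|h\|^2\}.$$
Moreover,

$$\Lambda^{-2}\|g\|\le\|h\|\le\chi^{25}\|g\|,\qquad |h-P_{U^\perp}g|\le\chi|P_{U^\perp}g|.\tag{4.2}$$

This is immediate for type I. For type II, $P_{U^\perp}g$ lies in $\mathcal A$. Hence both $\|h\|$ and $\|h-P_{U^\perp}g\|$ are at most $\|P_{U^\perp}g\|\le\epsilon^{299}|g|$. Also $\|g\|\ge\epsilon|g|/3$ and $\|h\|\ge|P_{U^\perp}g|/\Lambda$, and (4.2) follows.

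Take an orthogonal splitting $U=S\oplus V$ with $\dim S=3$ and $\dim V=2$. Let $\Theta$ multiply $S$ by $R^2$ and fix the orthogonal complement of $S$. The *balanced pairs*
$$\sigma_k'=\Theta\sigma_k,\qquad y_k'=\Theta^{-1}y_k$$
satisfy $\langle\sigma_k',y_l'\rangle=s_k^Ty_l$. Writing $ab^*$ for the map $x\mapsto\langle b,x\rangle a$, we have
$$\Pi_k':=\Theta G^{-1}\Pi_kG\Theta^{-1}=I-\sigma_k'y_k'^*/\langle\sigma_k',y_k'\rangle.$$

**Lemma 3** *Let $g_0\in h+V$ be a restart with $\|h\|\le\chi\|g_0\|$, and let $e\in S$ be a unit vector. There are four exact steps, with gradients in $\mathcal A$, which end in a restart $g_4\in h+V$ with $\|g_4\|=(\rho+O(R^{-2}))\|g_0\|$. For some unit vector $e'\in S$ they satisfy*

$$\Pi_3'\Pi_2'\Pi_1'\Pi_0'=A\,e'e^*+F,\qquad A\ge T/2,\qquad \|F\|\le2.\tag{4.3}$$

*Proof.* By homogeneity assume $\|g_0\|=1$. Identify $S$ with $\mathbb R^3$ by an orthonormal basis whose third vector is $e$. Consider the model gradients
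$$\bar g_1=(1,0,0),\quad \bar g_2=(0,T,0),\quad \bar g_3=(1,-T,T),\quad \bar g_4=0.$$
Put $\bar y_i=\bar g_{i+1}-\bar g_i$ and $\theta=(T^2+1)/(2T^2+1)$. Recurrence (2.3), started at $\bar g_1$, gives $t_2=1$, $t_3=2-\theta$ and
$$\bar p_1=(1,0,0),\quad \bar p_2=(1,1/T,0),\quad \bar p_3=\bigl(1+\theta,\ 1/T,\ (1-\theta)/T\bigr).$$
These steps are exact. With $(\bar\alpha_1,\bar\alpha_2,\bar\alpha_3)=(1,2,1)$,

$$\bigl(-\bar\alpha_i\langle\bar p_i,\bar y_j\rangle\bigr)_{i,j}=\begin{pmatrix}1&-1&1\\0&2&0\\\theta&0&1\end{pmatrix}.\tag{4.4}$$

The product $(I+\bar p_3\bar y_3^*)(I+\bar p_2\bar y_2^*)(I+\bar p_1\bar y_1^*)$ annihilates $\bar p_1$ and $\bar p_2$. Its factors act on $e$ as
$$e\mapsto e\mapsto(T,1,1)\mapsto\theta(-T,0,1).$$
On $S$ the product therefore equals $Ae'e^*$, where $A=\theta\sqrt{T^2+1}$ and $e'=(-T,0,1)/\sqrt{T^2+1}$.

We now embed the model in $\mathcal A$. The line $\{u\in h+V:\langle u,g_0\rangle=0\}$ passes within $2\chi$ of the origin. Choose $u$ on it with $\|u\|=\rho$. The vector $\tau=(1,1/T,1/T)$ satisfies $\langle\tau,\bar g_i\rangle=1$ for $i\le3$. The map
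$$\iota x=(I-\rho^2R^{-2}\tau\tau^*)^{1/2}x+R^{-1}\langle\tau,x\rangle u\qquad(x\in S)$$
is an isometry whose range is orthogonal to $g_0$.

Set $g_i=R\,\iota\bar g_i\in u+S$ for $i=1,2,3$. Then $t_1=t_2=1$, $t_3=2-\theta$, and
$$p_0=g_0,\qquad p_i=g_0+R^{-1}\iota\bar p_i\ \ (i=1,2),\qquad p_3=t_3g_0+R^{-1}\iota\bar p_3.$$
The first three steps are exact.

To choose $g_4$, let $u(\phi)-h$ be the orthogonal projection of $u-h$ on the line in $V$ at the signed angle $\phi$ from $u-h$. Then $\langle u(\phi),u(\phi)-g_3\rangle=0$, so $u(\phi)$ is a restart for every $\phi$. The vectors $u-h$ and $g_0-h$ of the plane $V$ are nearly orthogonal, with norms close to $\rho$ and $1$. Hence
$$\langle u(\phi),p_3\rangle=\rho'\phi+O(\phi^2+R^{-2}),\qquad |\rho'|\ge\rho/2.$$
This continuous function has a zero $\phi=O(R^{-2})$, and we take $g_4=u(\phi)$.

Finally, put $\sigma_0=-g_0$ and $\sigma_i=-\bar\alpha_iR^{-2}p_i$ for $i=1,2,3$. With errors measured by $\|\cdot\|$,

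$$\begin{aligned}\sigma_0'&=-g_0,& y_0'&=u-g_0+O(1/R),\\ R\sigma_i'&=-\bar\alpha_i\bar p_i+O(1/R),\qquad& Ry_i'&=\bar y_i+O(1/R).\end{aligned}\tag{4.5}$$

Up to an error $O(T^3/R)$, the product in (4.3) thus acts as $Ae'e^*$ on $S$ and as $I+g_0(u-g_0)^*$ on the complement of $S$. The latter map has norm $\sqrt{1+\rho^2}$. □

We call these four steps a *round*. Its first pair is *long* and the other three are *short*. A *chain* is a sequence of consecutive rounds with the same $S$ and $V$, in which each round uses as $e$ the vector $e'$ of its predecessor. *Scaled* size and regularity refer to $\|\sigma_k\|+\|y_k\|$ in place of $|s_k|+|y_k|$.

**Lemma 4** *Let a chain end in $g_*$. Append the pair $\sigma=-g_*$, $y=g_+-g_*$, where $g_+$ is orthogonal to $g_*$ and $\|g_+\|\le\rho\|g_*\|$. The resulting sequence is $O(T^{18})$-regular in the scaled norm.*

*Proof.* Count the appended pair as long, and first measure sizes by $\|\sigma_k'\|+\|y_k'\|$.

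If $\mathcal I$ contains no long pair, it lies in one round, which we normalize by $\|g_0\|=1$. The values of $\Delta^\pm$ computed from the matrix (4.4) are all at least $1/2$. By (4.5), $\Delta^\pm(\mathcal I)\ge R^{-2}/3$ and $\Sigma(\mathcal I)=O(T/R)$.

Otherwise, normalize the starting gradient of the first long pair of $\mathcal I$. This pair has $\Delta^\pm=1/2$ and size at most $2.01$. Successive rounds shrink by a factor close to $1/100$, so all other pairs of $\mathcal I$ have total size at most $0.03$. By (3.1), $\Delta^\pm(\mathcal I)\ge0.4$.

The balanced pairs are therefore $O(T^2)$-regular. Returning to $(\sigma_k,y_k)$ multiplies sizes by at most $R^2=T^8$. □

The next lemma says that a chain amplifies essentially one vector. Its proof is the usual invariant cone argument.

**Lemma 5** *Consider a chain of $J$ rounds ending in $g_*$. Let $M$ be the product of its projectors $\Pi_k$, and let $\tilde c_k$ be the image of $c_k$ under the subsequent projectors of the chain. There is $v\in\mathcal E$ such that:*

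*i) $Gv$ is one of the vectors $\tilde c_k$;*

*ii) every $\tilde c_k$, and every $Mw$ with $|w|\le1$, has the form $\lambda Gv+\tilde O(1)$ with $|\lambda|\lesssim1$;*

*iii) with $v_S$ denoting the orthogonal component of $v$ in $S$,*
$$\Lambda^{10}\lesssim\|v\|\lesssim\|v_S\|,\qquad |\langle v,h\rangle|\lesssim\|v\|\,\|h\|^2/\|g_*\|.$$

*Proof.* Number the rounds $0,\dots,J-1$, and write (4.3) as $M_j'=Ae_{j+1}e_j^*+F_j$. Let $v_1=\Theta G^{-1}c_3$, where $c_3$ comes from the last step of round $0$. By (4.5), $v_1=-\bar p_3+O(1/R)$. Define
$$v_{j+1}=M_j'v_j,\qquad \xi_j=\langle v_j,e_j\rangle,\qquad v=\Theta^{-1}v_J.$$
Then i) holds, and $\xi_1\ge\|v_1\|/2\ge1/2$.

If $\xi_j\ge\|v_j\|/2$, then $\xi_{j+1}\ge(A-4)\xi_j$ and $\|v_{j+1}\|\le(A+4)\xi_j$. So this inequality persists, and
$$\xi_J\ge\tfrac12(T/3)^{J-1}\gtrsim T^{m/20}=\Lambda^{10}.$$
Since $R^{-2}\xi_J\le\|v_S\|\le\|v\|\le2\xi_J$, the first part of iii) follows.

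Each projector adds a multiple of its step. Thus $v$ is a sum of at most $4J$ multiples of the $p_k$, each of scaled norm $\lesssim\|v\|$. In particular $v\in\mathcal E$. All gradients of the chain satisfy $\langle g_k,h\rangle=\|h\|^2$ and $\|g_*\|\le\|g_k\|\lesssim\|g_*\|$. By (2.3),
$$|\langle p_k,h\rangle|=O(\|h\|^2/\|g_*\|^2),\qquad \|p_k\|\ge1/\|g_k\|\gtrsim1/\|g_*\|.$$
This completes the proof of iii).

For ii), any vector $a$ at the beginning of a round $j\ge1$ can be written as $a=\lambda v_j+a'$, where $a'$ is orthogonal to $e_j$, $|\lambda|\le2\|a\|$ and $\|a'\|\le3\|a\|$. Then
$$M_j'a=\lambda v_{j+1}+F_ja',\qquad \|F_ja'\|\le6\|a\|.$$
By iteration, the final image of $a$ is a multiple of $v_J$ plus a remainder. Both the coefficient and the scaled norm of the remainder are $O(6^J\|a\|)$.

The vectors $\Theta G^{-1}c_k$ have scaled norm $O(1)$, and carrying a vector to the end of its round costs a factor $O(T^3)$. Applying $G\Theta^{-1}$ proves ii) for the $\tilde c_k$.

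Finally, $P_UG$ is close to the identity on $U$. Hence $w=Ga+w'$ with $a\in U$, $w'\in U^\perp$ and $|a|+|w'|=O(1)$. The preceding argument applies to $\Theta a$, and $Mw'=w'$ because all $y_k$ of the chain lie in $U$. □

## 5 Reproduction of the Scaling Matrix

The gradients between chains are chosen by the following lemma.

**Lemma 6** *Let $a_1,\dots,a_j$, $j\le4$, be orthonormal vectors within distance $O(\chi)$ of $U$. Let $r\ge\|h\|/\chi$ and $\xi_i=O(\chi r)$. Then some $a\in\mathcal A$ has $\|a\|=r$ and $\langle a,a_i\rangle=\xi_i$ for all $i$.*

*Proof.* The projections of the $a_i$ on $U$ have Gram matrix $I+O(\chi)$. The linear equations therefore have a solution in $\mathcal A$ of norm $O(\chi r)$. Since $\dim U=5$, a whole line of solutions passes through it. That line contains a point of norm $r$. □

Suppose that $g_0$ is a restart and $g_0,\dots,g_q$ are mutually orthogonal, where $1\le q\le4$. The steps leading to $g_1,\dots,g_q$ are then exact, and

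$$p_l=\sum_{i\le l}\frac{g_i}{\|g_i\|^2},\qquad \langle p_l,y_k\rangle=0\quad(k<l\le q).\tag{5.1}$$

For such an *orthogonal run* we take $\sigma_k=-\|g_k\|^2p_k$, $0\le k\le q$.

Assume further that the normalized gradients lie within $O(\chi)$ of $U$, that $\|g_q\|\ge\chi\|g_{q-1}\|$, and that $r:=\chi^2\|g_q\|\ge\|h\|/\chi$. Apply Lemma 6 to the directions of $g_q$ and $p_{q-1}$, using $\|p_{q-1}\|\ge1/\|g_{q-1}\|$. It gives $g_{q+1}\in\mathcal A$ with

$$\|g_{q+1}\|=r,\qquad \langle g_{q+1},g_q\rangle=r^2,\qquad \langle g_{q+1},p_{q-1}\rangle=-r^2/\|g_q\|^2.\tag{5.2}$$

Then step $q$ is exact and $g_{q+1}$ is a restart. We say that (5.2) *closes* the run.

**Lemma 7** *Let the chain of Lemma 5 end in $g_0$, where $\Lambda^{-2}\le\|h\|/\|g_0\|\le\chi^5$. Let $x=\lambda Gv+x'$ with $\lambda\ge1$ and $|x'|\le\Lambda$. There is an orthogonal run $g_0,g_1,g_2$ such that, for $i=1,2$,*

$$\|g_i\|=(\sqrt2+O(\epsilon))\chi\|g_0\|,\quad \langle g_i,h\rangle=\|h\|^2,\quad \operatorname{dist}(g_i,\mathcal A)\lesssim\Lambda^{-8}\|g_i\|.\tag{5.3}$$

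*For any $g_3\in\mathcal A$ with $\langle g_3,p_2\rangle=0$ and $\|g_3\|\le\chi\|g_2\|$, the three steps have the following properties:*

*i) $|y_k|=(1+O(\chi))\|y_k\|$ and $|\Pi_k|+|c_k|=O(1)$;*

*ii) the last two pairs are $O(1)$-regular in the scaled norm, even if $\sigma_2$ is multiplied by a number in $[1/2,2]$;*

*iii) $X=\Pi_2\Pi_1\Pi_0$ satisfies $Xx=0$, and $|Xz-z|\lesssim\Lambda^{-7}|z|$ for $z\in U^\perp$.*

*Proof.* Put $\omega=G^{-1}x$. By (4.1) and Lemma 5,
$$\|\omega-\lambda v\|\le\Lambda^2\lesssim\Lambda^{-8}\|\lambda v\|.$$
Because $g_0$ is orthogonal to $S$, the component of $\omega$ orthogonal to $g_0$ has norm $\gtrsim\|\lambda v\|$. Let $a$ be this component, normalized. Lemma 5 iii), the equality $\langle g_0,h\rangle=\|h\|^2$ and the lower bound on $\|h\|/\|g_0\|$ give
$$\operatorname{dist}(a,\mathcal E)\lesssim\Lambda^{-8},\qquad |\langle a,h\rangle|\lesssim\|h\|^2/\|g_0\|.$$
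In particular, $a$ is within $\chi$ of $U$.

Put $r=\chi\|g_0\|$. By Lemma 6 there is $u\in\mathcal A$ of norm $r$, orthogonal to $g_0$ and $a$. Define
$$\zeta=\frac{r\langle a,h\rangle}{\|h\|^2},\qquad g_1=\frac{u+ra}{1+\zeta},\qquad g_2=\frac{u-ra}{1-\zeta}.$$
Here $|\zeta|\lesssim\chi$, so $|\zeta|\le\epsilon$. The three gradients are mutually orthogonal and satisfy (5.3).

By (4.1) and (5.3), each $y_k$ differs from a vector of $U$ by a Euclidean error $\lesssim\Lambda^{-7}\|y_k\|$. Up to relative errors $O(\epsilon)$ in the scaled norm, the pairs $(\sigma_k,y_k)$ are
$$(-g_0,\,-g_0),\qquad(-g_1,\ g_2-g_1),\qquad(-g_1-g_2,\ -g_2).$$
This proves i) and the second assertion of iii). The matrix of products $\langle\sigma_k,y_l\rangle$ for the last two pairs is $\|g_1\|^2(I+O(\epsilon))$, which proves ii).

By (5.1), $X$ annihilates $s_0,s_1,s_2$. Their span is $G\operatorname{span}\{g_0,g_1,g_2\}$, and it contains $G\omega=x$. □

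We call these three steps a *transfer*. We can now assemble a cycle.

**Lemma 8** *Let $(H,U,g)$ be a state and let $\ell\in\{n_r,n_r+1\}$. There is a cycle of $\ell$ exact steps starting from $g$, with all $t_k\ge0$, whose final gradient $g'$ and new matrix $H'$ belong to a state $(H',U',g')$ of type II. Moreover:*

*i) the pairs $(s_k,y_k)$ are $O(T^{18})$-regular;*

*ii) if the initial state has type I, then $\chi^{25}|g|\le|g'|\le\chi|y_{\ell-1}|$;*

*iii) if it has type II, then $s_0$ and $y_0$ both equal $-P_Ug+O(\chi|g|)$, and the remaining pairs have total size $O(\chi|g|)$, all in the Euclidean norm.*

*Proof.* Choose a five-dimensional subspace $U'$ of the six-dimensional space $U^\perp$ with
$$|P_{U'}g|=\epsilon|P_{U^\perp}g|.$$
Choose $z_1,\dots,z_5\in U'$ with $|z_i|=\sqrt\Lambda$ and $\sum_i z_iz_i^T=\Lambda P_{U'}$.

*Order of the steps.* Write
$$\ell=(q+1)+4J_0+5(4J+3),\qquad 1\le q\le4,\quad J_0\ge0.$$
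The cycle has three parts.

1. It opens with an orthogonal run in $\mathcal A$, with $g_0=g$ and $\|g_i\|=\chi^i\|g\|$ for $i\le q$. The run is obtained from Lemma 6 and closed by (5.2).
2. Next come $J_0$ rounds, which only fill the cycle.
3. Five *phases* follow, each consisting of $J$ rounds and a transfer. The first phase continues the chain of part 2. The first four transfers are closed by (5.2).

At the beginning of each chain we choose $V$ so that the current gradient lies in $h+V$. The vectors $x$ used in the transfers are specified below.

The opening multiplies the gradient norm by at least $\chi^6$, each closed transfer by at least $\chi^3$, and all rounds together by at least $(\rho/2)^{n_r}\ge\epsilon$. Therefore every gradient before $g'$ satisfies
$$\chi^{20}\|g\|\le\|g_k\|\le\|g\|.$$
By (4.2), all hypotheses on $h$ in the preceding lemmas hold.

We end the fifth transfer with the point $g'\in\mathcal A$ nearest to $h$ for which $\langle g',p_2\rangle=0$. The unit vector along $p_2$ is within $O(\chi)$ of $U$, and its product with $h$ is $O(\chi\|h\|)$. Hence $\|g'-h\|=O(\chi\|h\|)$, so $g'$ is an admissible $g_3$ in Lemma 7. By (4.2),

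$$P_{U^\perp}g'=P_{U^\perp}g,\qquad |g'|=(1+O(\chi))|P_{U^\perp}g|.\tag{5.4}$$

This gives $\epsilon/2\le|P_{U'}g'|/|g'|\le2\epsilon$. It also gives ii), since $\|y_{\ell-1}\|\ge\chi^{20}\|g\|/2$.

Multiply the last step by the factor $1+O(\epsilon)$ which makes $\gamma=1$. For the other formula for $\gamma$, the factor is $2^{-1/2}+O(\epsilon)$. The last projector is unchanged.

*Regularity.* Divide the pairs into segments of three kinds:

- a single opening pair;
- a chain together with the first pair of the following transfer;
- the last two pairs of a transfer.

By (5.1) and Lemmas 4 and 7, each segment is $O(T^{18})$-regular in the scaled norm. A chain has total scaled size $O(RT)$ times the norm of its first gradient, and $RT\chi\le1$. Consequently, everything after a segment has total scaled size $O(\chi)$ times that of the segment's last pair.

Apply (3.1), with $\mathcal I'$ the part of $\mathcal I$ in the first segment it meets. The whole sequence is then $O(T^{18})$-regular in the scaled norm. Since $|s_k|\le2\|\sigma_k\|$ and $|y_k|\le2\|y_k\|$, we obtain i) and the size estimate in iii). The rest of iii) follows from $s_0=-Gg$, (4.2) and $|g_1-h|=O(\chi|g|)$.

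*The new matrix.* Since $\gamma=1$, the updates start from $K=I$. The last $m$ pairs contain all five phases and at most $24$ earlier pairs. We choose the transfers so that, after phase $i$,

$$K=\sum_{l\le i}w_lw_l^T+E,\qquad E\succeq0,\qquad |E|\lesssim1,\qquad |w_l-z_l|\le\Lambda^{i-7}.\tag{5.5}$$

For $i=0$ this follows from the regularity of the earlier pairs.

Suppose that (5.5) holds for $i-1$. In the notation of Lemma 5, the next $J$ rounds produce
$$\sum_{l<i}(Mw_l)(Mw_l)^T+WW^T,$$
where the columns of $W$ are those of $ME^{1/2}$ and the vectors $\tilde c_k$. By Lemma 5 i) and ii),
$$W=\lambda(Gv)a^T+W',\qquad |a|=1,\qquad\lambda\ge1,\qquad |W'|\lesssim1.$$
Put $w=Wa=\lambda Gv+\tilde O(1)$. Then

$$WW^T=ww^T+W'(I-aa^T)W'^T.\tag{5.6}$$

Use the transfer of Lemma 7 with $x=w-z_i$. The new vector $w_i:=Xw=Xz_i$ satisfies $|w_i-z_i|\lesssim\Lambda^{-13/2}$. Since $\lambda\ge1$, we also get $|XGv|\lesssim\sqrt\Lambda$. Lemma 5 ii) now yields $|XM|\lesssim\sqrt\Lambda$.

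For $l<i$ we have $Mz_l=z_l$, so
$$|XMw_l-z_l|\le|Xz_l-z_l|+|XM|\,|w_l-z_l|\lesssim\Lambda^{i-15/2}.$$
All these errors are therefore at most $\Lambda^{i-7}$. The new remainder consists of the image of the last term of (5.6) and the three rank-one terms added by the transfer. It is positive semidefinite and has norm $\lesssim1$. This proves (5.5).

For $i=5$ we obtain $|H'-\Lambda P_{U'}|\lesssim1$. Regularity gives
$$|H'^{-1}|\le1+O(mT^{18})\lesssim1.$$
Both quantities are at most $1/\epsilon$, so the new state has type II. □

The constants in Lemma 8 are the same for all states. The lemma can therefore be applied any number of times without accumulating errors.

## 6 The Lower Bound

**Theorem 9** *Suppose that Assumption 2 holds, $n\ge11$ and $\mu\le1/2$. Put $c=10^{-7}$. For every $N\ge1$ there are $f\in C^\infty(\mathbb R^n)$ satisfying Assumption 1 and a nonoptimal $x_0$ such that cycles $0,\dots,N$ of CG–LBFGS–2, with exact directional minimization, have the following properties:*

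*i) every step satisfies (2.2), and $(\hat g_k-\hat g_{k-1})^T\hat g_k>0$ whenever (1.2) is used;*

*ii) $f(x_{k_1})-f^*\ge\kappa^{-m}(f(x_0)-f^*)$, and*

$$f(x_{k_{j+1}})-f^*\ge(1-\kappa^{-cm})\bigl(f(x_{k_j})-f^*\bigr),\qquad j=1,\dots,N;\tag{6.1}$$

*iii) in cycles $1,\dots,N$, the transformed Hessian $D^{-T}\nabla^2f(x)D^{-1}$ has condition number at least $\kappa^{cm}$ at every $x$.*

*Proof.* Start from a state of type I and apply Lemma 8 repeatedly. Put $\nu_j=|g_{k_j}|$. For $j\ge1$, Lemma 8 iii) gives

$$1-5\epsilon^2\le\nu_{j+1}^2/\nu_j^2\le1-\epsilon^2/5.\tag{6.2}$$

In particular, $\sum_{i\ge j}\nu_i\le10\epsilon^{-2}\nu_j$. Define
$$x_k=-\sum_{l\ge k}s_l,\qquad f_k=-\tfrac12\sum_{l\ge k}(g_l+g_{l+1})^Ts_l.$$
These values satisfy (3.2).

In cycle $i\ge1$, the sum of the $|y_l-s_l|$ is $O(\epsilon^{10}\nu_i)$ and the sum of the $|s_l|$ is $O(\epsilon\nu_i)$. Also $g_k=-\sum_{l\ge k}y_l$ and $|x_k|^2=-\sum_{l\ge k}(x_l+x_{l+1})^Ts_l$. For $k\ge k_j$ and $j\ge1$ it follows that

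$$|g_k-x_k|=O(\epsilon^8\nu_j),\qquad f_k=\tfrac12|x_k|^2+O(\epsilon^7\nu_j^2).\tag{6.3}$$

We verify (3.3), with $b=O(T^{18})$, for both orders of the indices. Let $k<l$ and $k_j\le k<k_{j+1}$.

Case a). If $l\le k_{j+1}$, the claim follows from Lemma 8 i).

Case b). Let $l>k_{j+1}$ and $j\ge1$. Then
$$|g_k|\ge\nu_{j+1}-O(\chi\nu_j),\qquad |g_l|\le\nu_{j+2}+O(\chi\nu_j).$$
By (6.2), $|g_k-g_l|\ge\epsilon^2\nu_j/20$. By (6.3), $x_k-x_l=g_k-g_l+O(\epsilon^8\nu_j)$, and both $\Delta_{kl}$ and $\Delta_{lk}$ equal
$$\tfrac12|x_k-x_l|^2+O(\epsilon^7\nu_j^2).$$
Thus (3.3) holds with $b=5$.

Case c). Let $l>k_1$ and $j=0$. Put $\Sigma=\Sigma(\{k,\dots,k_1-1\})$. Lemma 8 ii) gives $\nu_1\le\chi\Sigma$. From index $k_1$ onward, points and gradients are $O(\nu_1)$ and function values are $O(\nu_1^2)$. Replacing $k_1$ by $l$ therefore changes $\Delta_{kk_1}$ and $\Delta_{k_1k}$ by $O(\chi\Sigma^2)$. Also $|x_k-x_l|+|g_k-g_l|\le2\Sigma$. The claim follows from Lemma 8 i).

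Passing to the limit, we may add the triple $(0,0,0)$. All points are distinct, because $(g_k-g_l)^T(x_k-x_l)=\Delta_{kl}+\Delta_{lk}>0$. Keep this triple and those with $k\le k_{N+1}$. By (6.2) and (6.3),

$$f_{k_{j+1}}/f_{k_j}\ge1-6\epsilon^2>1-\kappa^{-cm},\qquad 1\le j\le N.\tag{6.4}$$

Next we remove the restarts inside cycles. Keep the initial triple and the zero triple, and regenerate the others using small parameters $\zeta_k\ge0$. Take each new step $\tilde s_k$ in the direction prescribed by the algorithm, through (2.3), with its original Euclidean length. Replace $g_{k+1}$ by $(1+\zeta_k)P_{\tilde s_k^\perp}g_{k+1}$, and assign function values by (3.2).

All steps remain exact. The data and the matrices depend continuously on the parameters near zero. If the earlier parameters vanish, then $\zeta_k>0$ makes $t_{k+1}$ positive inside a cycle, since it was nonnegative before. Choose the parameters from the last to the first, each positive and small enough to preserve the positivity already obtained. If all are sufficiently small, (3.3) persists with $b$ doubled, and the ratios in (6.4) remain above $1-\kappa^{-cm}$.

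Pad the vectors with zeros to obtain data in $\mathbb R^n$. The BFGS matrices become block diagonal, so the directions do not change. Lemma 2 provides $f\in C^\infty$ with
$$M_u/M_l=O(T^{36})\le\kappa.$$
Its minimizer is $0$, and $f^*=0$.

Since $g_{k+1}^Ts_k=0$, each prescribed point is the unique minimizer of $f$ on its search line. By induction, the algorithm generates these points. Rule (3.2) gives
$$f(x_{k+1})-f(x_k)=\tfrac12g_k^Ts_k=-\tfrac12\alpha_k|\hat d_k|^2,$$
which completes the proof of i).

Inequality (6.1) follows from (6.4). By Lemma 8 ii), we may assume $|g_{k_1}|\ge\chi^{25}|g_0|/2$ after the perturbation. Hence
$$\frac{f(x_{k_1})-f^*}{f(x_0)-f^*}\ge\frac{|g_{k_1}|^2}{\kappa|g_0|^2}\ge\frac{\chi^{50}}{4\kappa}\ge\kappa^{-m}.$$

Finally, a matrix of type II, and any sufficiently close matrix, has condition number at least $\Lambda\epsilon/2$. The transformed Hessian therefore has condition number at least $\Lambda\epsilon/(2\kappa)\ge\kappa^{cm}$. □

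**Corollary 10** *Under the hypotheses of Theorem 9, let $0<\delta\le\kappa^{-2m}$. For some function satisfying Assumption 1 and some $x_0$, CG–LBFGS–2 with exact directional minimization needs more than $\frac14n_r\kappa^{cm}\ln(1/\delta)$ iterations to reach $f(x_k)-f^*\le\delta(f(x_0)-f^*)$.*

*Proof.* Take $N=\lfloor\frac14\kappa^{cm}\ln(1/\delta)\rfloor$. Then $(1-\kappa^{-cm})^N>\sqrt\delta$ and $\kappa^{-m}\ge\sqrt\delta$. By Theorem 9 ii), the required accuracy has not been reached at index $k_{N+1}$. □

By Theorem 9 i), the absolute value in (1.2) is inactive. With exact directional minimization, the Polak–Ribière formula, its nonnegative truncation and the Hestenes–Stiefel formula then generate the same search lines. The lower bound thus holds for each of them, with the same scaling matrices and restarts.

## 7 Conclusions and Future Works

Under Assumption 2, for $n\ge11$, fixed line search parameters with $\mu\le1/2$, and $\delta\le\kappa^{-2m}$, the worst-case number of cycles of CG–LBFGS–2 is $\kappa^{\Theta(m)}\ln(1/\delta)$. For CG–LBFGS–1 it is $O(\kappa\ln(1/\delta))$. The two strategies covered by Theorem 6 of [10] are therefore exponentially far apart. The proof of Theorem 1 also suggests a safeguard: one steepest descent step in each cycle restores the linear dependence on $\kappa$.

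We have not optimized the constants, and the result says nothing about the values $m=3$, $n_r=5$ tested in [10]. The example relies on precise cancellations, so it does not describe typical behavior.

Three cases are not covered. The first is $n_r<m$, which includes the usual limited memory BFGS method. The second is $n_r$ much larger than $m\ln\kappa$. The third is the variant, suggested at the end of [10], which discards linearly dependent pairs.
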